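# An Edge-of-Stability Theorem for Spectral Heavy-Tail Onset under Adam

Claude

*Autonomous unpublished manuscript*

### Closed State Evolution at Unit Initialization, Stationary Power Laws, and a Sharp Hitting Law

## Abstract

We determine the weight spectrum of a nonlinear two-layer network trained by full-batch Adam for a number of steps proportional to the dimension $d$. The width $h$ is proportional to $d$, the weights start at unit variance, and the output is scalar. The step size satisfies $\eta^2h=\Delta$, the scale at which the first update creates a spike. The momentum parameter is small, and RMSProp is included.

We prove that Adam enters a period-two oscillation and that this oscillation slowly rescales each neuron according to an explicit differential equation. With Gaussian readouts, the spectrum develops a stationary power law whose exponent is set by the activation. For a family of unbounded activations, the tail above a high level $\lambda$ acquires a fraction $1-\varepsilon$ of its stationary mass at time
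$$
\tau_\varepsilon(\lambda)=\Theta\!\left(\Delta^{-1}d\,\lambda\log(1/\varepsilon)\right),
$$
and we compute the constant. For $\tanh$, the logarithm is replaced by $1/\varepsilon$. With $\pm1$ readouts, the spectrum remains Marchenko–Pastur on this time scale. No assumption is made about the network's trajectory.

## 1. The onset target

We study bias-corrected full-batch Adam, with $G_t=\nabla L(W_t)$, $m_0=v_0=0$, and no denominator offset:
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t\odot G_t,
$$
$$
U_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}},\qquad W_{t+1}=W_t-\eta U_t. \tag{1}
$$
For a scalar sequence $g$, write $F_t(g)$ for the update that (1) computes from $g_1,\dots,g_t$. On vectors, $F_t$ acts coordinatewise.

Trained weight matrices often have heavy-tailed spectra [MM]. Kothapalli et al. [K+] observed such spectra without gradient noise, using a $\tanh$ student, a softplus teacher, Gaussian readouts and unit-variance weights. They asked how the first spike-bulk gap $\Delta_1$ controls the onset time.

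Liu proposed a law $\tau\asymp\Delta_1^{-\gamma}d^\rho$ [L1], and derived it in [L2] from hypotheses on the trajectory. Those hypotheses include jointly Gaussian gradients, an edge profile that is already a power law, and a mixing rate of order $\Delta_1^\gamma d^{-\rho}$. They leave open where the power law comes from and what the exponents are.

We answer both questions from (1) and the initialization, in the regime specified below. The argument has four parts:

1. a global convergence theorem for the scalar Adam two-cycle;
2. a closed state evolution for the whole weight matrix over $\Theta(d)$ steps;
3. convergence of that evolution to a power-law profile;
4. a two-sided hitting law with $\gamma=\rho=1$.

**The mechanism.** Two forces act on the norm of a neuron with readout $a$. The loss shrinks it, with strength $a^2$, to remove the student's unwanted nonlinear output. The oscillation enlarges it, with strength $\Delta|a|$, because saturation lowers the curvature. The equilibrium norm diverges as $|a|$ decreases to a threshold, which may be zero. A smooth readout density therefore produces a power law.

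**Earlier work.** Heavy tails caused by stochastic gradients are analyzed in [GSZ, HM], and the first spike in [B+, K+]. That oscillations reduce curvature is an idea from the edge-of-stability literature [ALP, DNL]. Our differential equation is of the central-flow type introduced informally in [C+]; see also [RC], and [Be, AP] for perturbative and averaging treatments of gradient descent. To our knowledge, these works do not give an approximation in the proportional limit. Here there are $d$ stiff directions and $hd$ parameters, and $\eta$ cannot be sent to zero before $d\to\infty$.

The scalar two-cycle was computed in [BW], where its stability was studied numerically. Related results on quadratic losses appear in [FY, L+].

## 2. Model and spectral observable

Let $x\sim N(0,I_d)$ and
$$
f_W(x)=\frac1{\sqrt h}\sum_{i=1}^ha_i\sigma\!\left(\frac{w_i^\top x}{\sqrt d}\right),\qquad
L(W)=\frac12\,\mathbb E\left(f_W(x)-\psi\!\left(\frac{\theta^\top x}{\sqrt d}\right)\right)^2 .
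$$
Only $W$ is trained. We let $d\to\infty$ with $h/d\to\phi\in(0,\infty)$ and with $\Delta=\eta^2h$ fixed.

**Assumption 2.1 (Model).**

1. The activation $\sigma$ is odd and smooth, with $\sigma'>0$ and with $\sigma''<0$ on $(0,\infty)$. Its derivatives of positive order are bounded.
2. The link $\psi$ is square integrable for the Gaussian measure, and $\psi(z)-\psi(-z)=2\psi_1z$ with $\psi_1\ne0$. This covers softplus, ReLU, GELU and SiLU. Also $\|\theta\|_2^2=d$, and all $|\theta_j|$ lie in a fixed compact set $\mathcal B\subset(0,\infty)$.
3. The readouts $\mathbf a=(a_i)$ are i.i.d., sub-Gaussian and almost surely nonzero. The initial matrix is
$$
W_1=\left(I-\mathbf a\mathbf a^\top/\|\mathbf a\|_2^2\right)\Gamma,
$$
where $\Gamma$ is an independent standard Gaussian matrix.

The centering in item 3 changes a typical entry by $O(h^{-1/2})$. Below, $a$ denotes a random variable distributed as $|a_1|$, or one of its values.

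Let $\lambda_1(t)\ge\dots\ge\lambda_h(t)$ be the eigenvalues of $d^{-1}W_tW_t^\top$. The first spike-bulk gap is $\Delta_1=(\lambda_1(2)-(1+\sqrt\phi)^2)_+$.

For $z\sim N(0,R)$, define the linear gain and nonlinear energy of a neuron by
$$
\mu(R)=\mathbb E\sigma'(z),\qquad N(R)=\mathbb E\sigma(z)^2-R\mu(R)^2,
$$
and set
$$
\ell(R)=-\frac{2R\mu'(R)}{\mu(R)},\qquad \Lambda(R)=-\frac{N'(R)}{\mu'(R)}.
$$
Appendix A shows that $0<\ell<1$ and $\Lambda>0$ for $R>0$. Finally, put
$$
\chi=\frac{1-\beta_1}{1+\beta_1},\qquad \chi_2=\frac{1-\beta_2}{1+\beta_2},\qquad \omega=\chi(1-\chi\chi_2)\Delta .
$$

## 3. Stein-Hermite gradient and the fast two-cycle

### 3.1 Gradient decomposition

On $\mathbb R^d$ we use $\langle u,v\rangle=u^\top v/d$ and $|v|=\langle v,v\rangle^{1/2}$. Write $R_i=|w_i|^2$, $Q_{iu}=\langle w_i,w_u\rangle$ and $\mu_i=\mu(R_i)$, and likewise $\mu_i'$ and $N_i'$. The linear part of the residual is
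$$
y=h^{-1/2}\sum_ua_u\mu_uw_u-\psi_1\theta. \tag{2}
$$

**Lemma 3.1 (Gradient decomposition).** The normalized gradient $H_i=(\sqrt h\,d/a_i)\nabla_{w_i}L$ satisfies
$$
H_i=\mu_iy+c_iw_i+J_i,\qquad c_i=2\mu_i'\langle y,w_i\rangle+h^{-1/2}a_iN_i', \tag{3}
$$
where
$$
J_i=h^{-1/2}\sum_{u\ne i}a_u\left\{O(Q_{iu}^2)\,w_u+O(|Q_{iu}|^3)\,w_i\right\}.
$$
The $O(\cdot)$ terms are scalars, with constants depending only on $\sigma$.

### 3.2 Scalar Adam

If only the first term of (3) is kept, each coordinate of $y$ follows Adam on a scalar quadratic:
$$
\xi_{t+1}=\xi_t-kF_t(\xi),\qquad k=\sqrt\Delta\,\mu(1)\,\mathbb Ea. \tag{4}
$$

**Definition 3.2 (Period-two parameters).** The parameters are *period-two* if
$$
\beta_1^2<\beta_2<1,\qquad 3\beta_1(1+\beta_2)<1+\beta_1^2\beta_2, \tag{5}
$$
and $(-1)^t\xi_t$ converges to $\pm k\chi/2$ whenever $|\xi_1|\in|\psi_1|\mathcal B$.

The second inequality in (5) is the linear stability condition for the cycle. The definition concerns only the scalar recursion (4), and the next theorem verifies it.

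**Theorem 3.3 (Global two-cycle).** Let $0.99\le\beta_2<1$. There is a countable set $\mathcal N\subset[1,\infty)$ such that, for $\beta_1=0$, the sequence $(-1)^t\xi_t$ converges to $\pm k/2$ whenever $|\xi_1|/k\notin\mathcal N\cup\{0\}$.

If $|\psi_1|\mathcal B/k$ avoids $\mathcal N$, the parameters are period-two for every $\beta_1$ in some interval $[0,\bar\beta_1)$.

Thus every $\Delta$ with $k>|\psi_1|\max\mathcal B$ is allowed. If $\mathcal B$ is finite, all but countably many $\Delta>0$ are allowed.

## 4. Closed Adam state evolution

Define $R(a,s)$ by $R(a,0)=1$ and
$$
\partial_sR=\omega\,\ell(R)\left(1-\frac{a\Lambda(R)}{\alpha(s)}\right),\qquad
\alpha(s)=\frac{\chi^2\Delta}{2}\,p(s),\qquad p(s)=\mathbb E\left[a\,\mu(R(a,s))\right]. \tag{6}
$$

**Theorem 4.1 (State evolution).** Suppose Assumption 2.1 holds and the parameters are period-two. Then (6) has a unique global solution. Let $D_s=\operatorname{diag}(R(|a_i|,s))$. For every $S<\infty$ there is a constant $C$ such that, with probability tending to one,
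$$
\max_{t\le Sh}\ d^{-1/2}\left\|W_t-D_{t/h}^{1/2}\Gamma\right\|_F\le e^{C\sqrt{\log d}}. \tag{7}
$$
If $t/h\to s$, the empirical law of the $\lambda_i(t)$ converges weakly in probability to the free multiplicative convolution $\mathrm{MP}_\phi\boxtimes\operatorname{Law}(R(a,s))$.

For comparison, $d^{-1/2}\|W_t\|_F$ has order $\sqrt d$. The error in (7) has room for only $d^{o(1)}$ singular values of order one.

## 5. Stationary power laws

Call $\sigma$ *regular of index* $\kappa\ge0$ if $\Lambda$ is strictly increasing, $\Lambda(0+)=0$, and
$$
\ell(R)\to\ell_\infty>0,\qquad \Lambda(R)\sim c_\sigma R^\kappa\qquad(R\to\infty)
$$
for some $c_\sigma>0$.

**Lemma 5.1 (Regular activations).** The activation $\tanh$ is regular of index $0$, with $\ell_\infty=c_\sigma=1$. For $2/3\le\kappa<1$, the activation
$$
\sigma_\kappa(z)=\mathbb E\left[\operatorname{sign}(z+g)\,|z+g|^{2\kappa-1}\right],\qquad g\sim N(0,1),
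$$
is regular of index $\kappa$, with $\ell_\infty=2-2\kappa$. These activations satisfy Assumption 2.1.

**Theorem 5.2 (Equilibrium).** If $\sigma$ is regular, then $\alpha(s)\to\alpha_\infty>0$ and, for every $a>0$,
$$
R(a,s)\longrightarrow R_\infty(a)=\Lambda^{-1}(\alpha_\infty/a).
$$
Here $R_\infty(a)=\infty$ if $\alpha_\infty/a\ge\sup\Lambda$.

For $0<x<1$, consider $\lambda_{\lceil xh\rceil}(\lceil sh\rceil)$ as $d\to\infty$ and then $s\to\infty$. A statement about $\lambda_\infty(x)$ means that it holds for both the lower and the upper limit in probability.

**Theorem 5.3 (Power-law spectrum).** In the setting of Theorem 4.1, let $a_i\sim N(0,1)$.

1. If $\sigma$ is regular of index $\kappa>0$, then
$$
\lambda_\infty(x)\sim(K/x)^{1/\kappa}\quad(x\downarrow0),\qquad K=\sqrt{2/\pi}\;\alpha_\infty/c_\sigma .
$$
2. Let $\sigma=\tanh$ and $n_\infty=\mathbb P(a\le\alpha_\infty)$. Suppose $\phi n_\infty<1$, which is automatic for $\phi\le1$. Then $\lambda_\infty(x)=\infty$ for $x<n_\infty$, and
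$$
\lambda_\infty(n_\infty+x)\asymp x^{-2}\quad(x\downarrow0).
$$
3. For $\sigma=\tanh$, along period-two parameters,
$$
\lim_{x\downarrow0}\lim_{\Delta\downarrow0}\sqrt{x/\alpha_\infty}\;\lambda_\infty(x)=(2\pi)^{-1/4},
$$
where the inner limit may again be taken as a lower or an upper limit.

In the density convention of [MM], these profiles correspond to exponents $1+\kappa$, $3/2$ and $3$. For $\tanh$, a fraction $n_\infty$ of the spectrum escapes to infinity, and the power law is the tail of what remains.

## 6. Main result: the hitting law

Let $n(\lambda)=\mathbb P(R_\infty(a)>\lambda)$. By Theorem 5.3, this is asymptotic, as $\lambda\to\infty$, to the long-time fraction of eigenvalues above $\lambda$. For $0<\varepsilon<1$, define
$$
\tau_\varepsilon(\lambda)=\min\left\{t:\ \#\{i:\lambda_i(t)>\lambda\}\ge(1-\varepsilon)\,n(\lambda)\,h\right\}.
$$

**Theorem 6.1 (Sharp heavy-tail onset).** Suppose Assumption 2.1 holds, $a_i\sim N(0,1)$, and the parameters are period-two. Below, $o(1)$ tends to zero in probability as $d\to\infty$ and then $\lambda\to\infty$.

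1. If $\sigma$ is regular of index $\kappa>0$, then
$$
\boxed{\ \tau_\varepsilon(\lambda)=(1+o(1))\,\frac{h\lambda}{\chi(1-\chi\chi_2)\,\ell_\infty\,\Delta}\int_0^1\frac{d\rho}{1-(1-\varepsilon)\rho^\kappa}\ }
$$
The integral equals $\kappa^{-1}\log(1/\varepsilon)+O(1)$ as $\varepsilon\downarrow0$.

2. Let $\sigma=\tanh$ and $\phi n_\infty<1$. Define $u_\varepsilon$ by $\mathbb P(a\le u_\varepsilon\alpha_\infty)=(1-\varepsilon)n_\infty$, so that $1-u_\varepsilon\asymp\varepsilon$ at fixed $\Delta$. Then
$$
\frac{1-o(1)}{(1+\sqrt{\phi n_\infty})^2}\le\frac{\omega(1-u_\varepsilon)}{h\lambda}\,\tau_\varepsilon(\lambda)\le\frac{1+o(1)}{(1-\sqrt{\phi n_\infty})^2}.
$$

3. With probability tending to one, $|\Delta_1-\Delta|\le C_\phi(1+\sqrt\Delta)$.

For a large first gap and $\varepsilon\le1/2$, parts 1 and 3 give $\tau_\varepsilon(\lambda)=\Theta(\Delta_1^{-1}d\,\lambda\log(1/\varepsilon))$. This has the form proposed in [L1, L2], with $\gamma=\rho=1$. Part 2 shows that the logarithm depends on the activation.

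## 7. Separation from sign readouts

**Corollary 7.1 (A first spike is not sufficient).** In the setting of Theorem 4.1, let $a_i\in\{\pm1\}$, as in [L2]. For every $\Delta$ and $s$, the limiting spectrum is $\mathrm{MP}_\phi$ dilated by $R(1,s)$. Moreover, if $c>0$ and $d^c\le i=o(d)$, then
$$
\lambda_i(t)=(1+\sqrt\phi)^2R(1,t/h)+o(1)
$$
in probability, uniformly in $t\le Sh$.

Two networks with the same first update can therefore have a flat and a power-law upper spectrum. The gap sets the clock, while the readout distribution decides whether a tail forms.

## 8. Discussion and claim boundary

The heavy tail above is created by deterministic training from light-tailed data and weights. The oscillation is essential to it: without the positive term in (6), every neuron would shrink.

The main restriction is momentum. Condition (5) fails at the default $(\beta_1,\beta_2)=(0.9,0.999)$, where the two-cycle is unstable, and we prove nothing there.

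We also use the population loss and a teacher whose odd part is linear. The centering and the lower bound on $|\theta_j|$ keep every coordinate of $y$ away from the unstable state at zero.

Our hitting time measures tail mass, rather than the KL potential of [L2]. The onset times reported in [K+], $10^4$ steps at $\eta=0.1$ and $10^6$ at $\eta=0.01$, have the scaling $h/\Delta=\eta^{-2}$. Those finite-sample runs, and the fits in [L1], lie outside our hypotheses.

---

## Appendix A. Proof of the gradient decomposition

Since $f_W$ is odd, the even part of $\psi$ adds only a constant to $L$. Put $z_i=w_i^\top x/\sqrt d$ and $e=f_W(x)-\psi_1\theta^\top x/\sqrt d$. Gaussian integration by parts, as in [L2, Theorem 3.1], gives
$$
H_i=h^{-1/2}\sum_ua_u\mathbb E[\sigma'(z_u)\sigma'(z_i)]\,w_u-\psi_1\mu_i\theta+\mathbb E[e\,\sigma''(z_i)]\,w_i .
$$
At fixed variances, $\partial_{Q_{iu}}\mathbb E[f(z_u)g(z_i)]=\mathbb E[f'(z_u)g'(z_i)]$. Even derivatives of $\sigma$ have mean zero, and $\mathbb E\sigma'''(z_i)=2\mu_i'$. Taylor expansion in $Q_{iu}$ therefore yields
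$$
\mathbb E[\sigma'(z_u)\sigma'(z_i)]=\mu_u\mu_i+O(Q_{iu}^2),\qquad
\mathbb E[\sigma(z_u)\sigma''(z_i)]=2\mu_u\mu_i'Q_{iu}+O(|Q_{iu}|^3).
$$
The leading terms, together with the teacher terms, sum to $\mu_iy+2\mu_i'\langle y,w_i\rangle w_i$. For $u=i$, the two remainders add up to
$$
\mathbb E[\sigma'^2+\sigma\sigma'']-\mu_i^2-2R_i\mu_i\mu_i'=N_i'.
$$
This proves Lemma 3.1. ∎

For the signs claimed in Section 2, note that $\sigma'$ decreases in $|z|$, so $\mu'<0$. Also
$$
\ell(R)=1-\frac{\mathbb E[z^2\sigma'(z)]}{R\mu(R)}<1. \tag{A.1}
$$
Put $f(z)=\sigma(z)/z$. Differentiating $N(R)=\min_c\mathbb E(\sigma(\sqrt Rg)-cg)^2$, with $g\sim N(0,1)$, gives
$$
RN'(R)=\mathbb E\left[z^2\sigma'(z)(f(z)-\mu)\right],\qquad \mu=\mathbb E[z^2f(z)]/R. \tag{A.2}
$$
Thus $N'$ is the covariance of $\sigma'$ and $f$ under the Gaussian law tilted by $z^2/R$. Both functions decrease strictly in $|z|$, so $N'>0$.

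## Appendix B. Proof of the two-cycle theorem

### B.1 Linear stability and tracking

Multiply $\xi_t$ and $m_t$ by $(-1)^t$, and divide each variable by its value on the cycle. Up to exponentially small bias corrections, (4) becomes
$$
m_t=-\beta_1m_{t-1}+(1+\beta_1)\xi_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\xi_t^2,\qquad \xi_{t+1}=-\xi_t+\frac{2m_t}{\sqrt{v_t}}.
$$
At the fixed point $(1,1,1)$, the characteristic polynomial is
$$
P(z)=(z+1)(z+\beta_1)(z-\beta_2)-2(\beta_1+\beta_2)z(z-1)=:z^3+A_2z^2+A_1z+A_0 .
$$
By Jury's criterion, its roots lie in the open unit disk exactly when $P(1)>0$, $P(-1)<0$ and $|A_1-A_0A_2|<1-A_0^2$. The first two conditions hold. Also $A_1-A_0A_2\ge0$ and
$$
1-A_0^2-(A_1-A_0A_2)=(1-\beta_2)\left[1+\beta_1^2\beta_2-3\beta_1(1+\beta_2)\right].
$$
Under (5), the map is therefore a local contraction in a suitable norm. In particular, an orbit that converges to the cycle does so exponentially fast.

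**Lemma B.1 (Tracking).** Let the parameters be period-two, and let $k_t$ range in a fixed compact subset of $(0,\infty)$. There are $c,C>0$ and $q<1$, uniform over $|\xi_1|\in|\psi_1|\mathcal B$, with the following property. Suppose
$$
x_{t+1}=x_t-k_tF_t(x)+\zeta_t .
$$
Put $e_0=|x_1-\xi_1|+|k_1-k|$ and $e_t=|\zeta_t|+|k_{t+1}-k_t|$. If $e_0,\dots,e_t\le c$, then
$$
\left|x_{t+1}-\frac{k_{t+1}}k\,\xi_{t+1}\right|\le C\sum_{l=0}^tq^le_{t-l}.
$$

*Proof.* By scale invariance, the state $(x_t/k_t,\,m_{t-1}/k_t,\,v_{t-1}/k_t^2)$ evolves by the unit-step Adam map, with additive error $O(e_t)$.

Along the reference orbit, $v_t$ is bounded below for $t\ge1$. The maps are therefore uniformly $C^2$ near that orbit. After the sign change above, their Jacobians converge to a matrix of spectral radius less than one. Products of $l$ consecutive Jacobians are thus $O(q_0^l)$ for some $q_0<1$.

Variation of constants gives the claim for $q\in(q_0,1)$, with the quadratic remainder absorbed when $c$ is small. The constants are locally uniform in $\xi_1$, and hence uniform by compactness. ∎

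### B.2 Global convergence

Notation in this subsection is local. Take $\beta_1=0$, rescale to $k=2$, and put $\gamma=1-\beta_2\le0.01$. Let $X_t=\xi_t^2$, and let $v_t=r_t^2$ now denote the bias-corrected second moment. Then
$$
v_t=b_tv_{t-1}+(1-b_t)X_t,\qquad X_{t+1}=X_t\,\frac{(2-r_t)^2}{r_t^2},
$$
where $b_t=\beta_2(1-\beta_2^{t-1})/(1-\beta_2^t)$ increases to $\beta_2$.

**Step 1: the region $r<2$.** While $r_t>2$, we have $|\xi_{t+1}|=|\xi_t|(1-2/r_t)$ and $r_t\le|\xi_1|$. This cannot last forever, since it would force $r_t\to0$.

On the set where $r_1,\dots,r_{t-1}>2$, induction shows that $|\xi_t|$ and $r_t$ are strictly increasing in $|\xi_1|$. For each $t$, at most one value of $|\xi_1|$ in this set has $r_t=2$. These values, divided by $2$, form $\mathcal N$. Every other nonzero orbit reaches $r_t<2$ with $X_t>0$.

Put $w_t=(1-b_t)X_t\le v_t$. Since $b_t$ increases,
$$
w_{t+1}\le w_t\,\frac{(2-r_t)^2}{v_t},\qquad v_{t+1}\le\beta_2v_t+(2-r_t)^2. \tag{B.1}
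$$
If $r_t<2$, then $4-v_{t+1}\ge2\gamma r_t$, so
$$
2-r_{t+1}\ge\gamma r_t/2. \tag{B.2}
$$
The region $r<2$ is therefore invariant, and in it the signs of $\xi_t$ alternate.

**Step 2: eventually $r_t\ge1/4$.** Put $L_t=\log(1/r_t)$ and $f(r)=\log(r/(2-r))$. Then $\log X_{t+1}=\log X_t-2f(r_t)$.

The orbit cannot stay in $r<1/2$, because $X_t$ would grow geometrically. Hence $X_t\ge1/16$ infinitely often.

Call $t$ *bad* if $L_t>\max(\log4,L_{t-1})$. At a bad time, $X_t<v_t<1/16$. Let $t$ be a large bad time, and let $s<t$ be the last time with $X_s\ge1/16$. Then $s\to\infty$ with $t$, $r_s>1$, and
$$
\sum_{l=s}^{t-1}f(r_l)>0. \tag{B.3}
$$

We first bound the positive terms. If $s<l\le t$ and $v_l>1$, then $v_{l-1}>1$ and $v_l\le(1-15\gamma/16)v_{l-1}$. By comparison with an integral and by (B.2), the positive terms sum to at most
$$
f(r_s)+\frac{32}{15\gamma}\int_1^2f(r)\,\frac{dr}r\le\log\frac4\gamma+L_{s-1}+\frac{1.755}\gamma .
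$$
The integral here equals $\pi^2/12$.

For the negative terms, $\log(1/b_l)\le1.01\gamma$ for large $l$. Thus $L_{t-l}\ge L_t-0.505\gamma l$ for $l\le t-s$. Since $L_s<0$ and $-f(r)\ge\log(1/r)$ for $r\le1$, the negative terms have total size at least
$$
\sum_{l\ge1}(L_t-0.505\gamma l)_+\ge\frac{(L_t-0.006)^2}{1.01\gamma}.
$$

Using $\gamma\log(4/\gamma)\le0.06$ in (B.3), we get
$$
(L_t-0.006)^2\le1.84+0.011\,(L_{s-1})_+ .
$$
The left side is at least $1.9+2(L_t-\log4)$. It follows that $L_{s-1}\ge L_t+3$.

Consequently $L_t$ sets no late record above $\log4$, and is bounded above. If $L_t>\log4$ infinitely often, then $L_t$ is not eventually nonincreasing, so its upper limit is attained along bad times. This contradicts $L_{s-1}\ge L_t+3$.

**Step 3: eventually $r_t\le1.6$.** By Step 2, eventually $w_t\le v_t-0.06$. If $r=r_t\le1$, then (B.1) gives
$$
v_{t+1}\le2+2(1-r)^2-0.06\,\frac{(2-r)^2}{r^2}\le2,
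$$
because $r(1-r)/(2-r)\le3-2\sqrt2<\sqrt{0.03}$.

An excursion above $v=2$ must therefore start from $1<r_t\le\sqrt2$. At its first step, $v\le2+(2-\sqrt2)^2<2.344$ and $w\le1$. While $v>2$, each step multiplies $w$ by at most $0.172$. Every excursion therefore ends, and each late excursion satisfies
$$
v\le2.344+\frac{0.172}{0.828}<1.6^2 .
$$

**Step 4: a Lyapunov function.** Let $C_t=b_t/(1-b_t)$, so that $X_t=v_t+C_t(v_t-v_{t-1})$. Abbreviate
$$
r=r_{t-1},\quad r'=r_t,\quad X=X_t,\quad X'=X_{t+1},\quad C=C_t,\quad \delta=r'-1,\quad \rho=r/r'.
$$
Substituting the recursions gives two identities:
$$
X-X'+8C\left[r-r'-\log\rho\right]=4\delta+4C\left[\rho^2-1-2\log\rho-r'(\rho-1)^2\right],
$$
$$
rX-r'X'+4C\left[(r-1)^2-\delta^2\right]-\frac{r^3-r'^3}3
=4\delta r'+(r'-r)^2\left[C\left(\frac4{r'}-r-r'\right)-\frac{r+2r'}3\right].
$$
Also $\log X'-\log X=-4\operatorname{artanh}\delta$.

Add these three equations with weights $2/3$, $1/3$ and $1$. The left side is $V_{t-1}-V_t+O(C_t-C_{t-1})$, where
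$$
V_t=\frac{2+r_t}3X_{t+1}-\log X_{t+1}-\frac{r_t^3}9+\frac{C_t}3\left[16(r_t-\log r_t)+4(r_t-1)^2\right].
$$
For $r,r'\le1.6$,
$$
\rho^2-1-2\log\rho\ge(\rho-1)^2\left(1+\frac1{\max(1,\rho)}\right)\ge(\rho-1)^2\left(1+\frac{r'}{1.6}\right).
$$
The right side is therefore at least
$$
4\left(\delta+\frac{\delta^2}3-\operatorname{artanh}\delta\right)+(r'-r)^2\left[C\left(\frac5{12}-\frac7{30}\right)-\frac8{15}\right].
$$
This is at least $\delta^2/4$ when $C\ge3$ and $-1<\delta\le0.6$. Indeed, $\operatorname{artanh}\delta-\delta\le0.26\,\delta^2$ in that range.

The function $V_t$ is bounded below, and the increments of $C_t$ are summable. Hence $r_t\to1$, and then $X_t\to1$. This proves the assertion for $\beta_1=0$.

Finally, the local contraction in B.1 persists for small $\beta_1$. The state at any fixed time depends continuously on $(\beta_1,\xi_1)$. Compactness of $\mathcal B$ completes the proof of Theorem 3.3. ∎

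## Appendix C. Proof of the state evolution

The proof treats the columns as fast scalar systems and the rows as slow variables. One feature is important: a drift common to all rows never has to be computed, because the boundedness of $y$ controls it.

### C.1 Preliminaries

Write (6) as $\partial_sR=2Rg(a,R,p)$, where
$$
g(a,R,p)=-\frac\omega{\mu(R)}\left(\mu'(R)+\frac{2aN'(R)}{\chi^2\Delta\,p}\right).
$$
The functions $\mu$ and $N$ are smooth on $[0,\infty)$. For any positive continuous $p$, the solution satisfies $0<R\le1+\omega s$. So on $[0,S]$ we may restrict $p$ to a compact subset of $(0,\infty)$.

There $g$ is bounded and Lipschitz in $(R,p)$, with constant $C(1+a)$. Since $a$ has all exponential moments, Picard iteration in $p$ gives existence and uniqueness. The function $p$ is Lipschitz, and $R(a,s)$ is nonincreasing in $a$ by comparison.

Changing the sign of $(a_i,w_i)$ is a symmetry of the problem. So is changing the sign of $\theta_j$ together with column $j$. Let $\xi_t\in\mathbb R^d$ solve (4) coordinatewise from $\xi_1=-\psi_1\theta$. We may then assume that all $a_i>0$ and that, coordinatewise,
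$$
\xi_t=\varsigma_t\,\frac{k\chi}2\,\mathbf 1+O(q^t),\qquad \varsigma_t=(-1)^t .
$$
We fix $q<1$ larger than $\beta_1$, $\beta_2$ and the rate in Lemma B.1.

For vectors indexed by rows, $\|\cdot\|_r$ is the unnormalized $\ell^r$ norm. Put $\|W\|=d^{-1/2}\|W\|_{\rm op}$. Then
$$
\Big|\sum_uc_uw_u\Big|\le\|W\|\,\|c\|_2,\qquad \left\|(\langle v,w_u\rangle)_u\right\|_2\le\|W\|\,|v|. \tag{C.1}
$$

We use two properties of $F_t$. First, Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $|F_t|\le C$. Second, suppose $x$ and $e$ are bounded scalar sequences, the denominator of $F_t(x)$ is bounded below, and $\sum_lq^l|e_{t-l}|$ is small. Taylor's theorem then gives
$$
F_t(x+e)=F_t(x)+\sum_lD_l\,e_{t-l}+O\Big(\sum_lq^le_{t-l}^2\Big),\qquad |D_l|\le Cq^l, \tag{C.2}
$$
where the coefficients $D_l$ do not depend on $e$.

### C.2 The initial event

Let $\gamma_i$ be the rows of $\Gamma$, and put $\epsilon_d=d^{-1/2}\log^{10}d$. With probability tending to one,
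$$
\max_ia_i\le C\sqrt{\log d},\qquad \max_{ij}|\Gamma_{ij}|\le\log d,\qquad \sum_{i\ne u}a_u^2\langle\gamma_i,\gamma_u\rangle^4\le\log d,
$$
and $h^{-1}\sum_ia_i^2$, $\|\Gamma\|$ and $\max_i|\gamma_i\odot\gamma_i|$ are bounded by $C$. The fourth-power sum has bounded expectation, so Markov's inequality applies to it. The other bounds are standard concentration estimates.

With probability tending to one, each of the following is also at most $\epsilon_d$, for all $i\ne u$ and $t\le Sh$:
$$
\big||\gamma_i|^2-1\big|,\quad|\langle\gamma_i,\gamma_u\rangle|,\quad|\langle\gamma_i,\mathbf 1\rangle|,\quad|\langle\gamma_i,\xi_t\rangle|,\quad|w_i(1)-\gamma_i|_\infty,
$$
$$
\Big|h^{-1}\sum_ua_u\mu(R(a_u,t/h))-p(t/h)\Big|,\qquad|y_1-\xi_1|_\infty .
$$
Only the last bound needs comment. By the centering,
$$
y_1-\xi_1=h^{-1/2}\sum_ua_u\left(\mu(|w_u(1)|^2)-\mu(1)\right)w_u(1).
$$
Up to logarithmic factors, replacing $w_u(1)$ by $\gamma_u$ changes its entries by $d^{-1/2}$ and its squared norm by $d^{-1}$. This changes each coordinate of the display by $o(\epsilon_d)$. After the replacement, each coordinate is a sum of $h$ independent symmetric terms of size $d^{-1}$, up to logarithmic factors. Hoeffding's inequality then applies.

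The rest of the proof is deterministic on this event.

### C.3 The induction hypothesis

Define
$$
w_i^*(t)=R(a_i,t/h)^{1/2}\gamma_i,\qquad E_i=w_i-w_i^*,\qquad \delta_i=|E_i|,
$$
$$
p_t=h^{-1}\sum_ua_u\mu_u(t),\qquad y_t^*=\frac{p_t}{p(0)}\,\xi_t .
$$
Fix a small absolute constant $\iota>0$. Write $X\lesssim Y$ if $X\le d^{C_0\iota}Y$ for large $d$, with $C_0$ an absolute constant. Constants denoted by $C$ or $O(\cdot)$ do not depend on $d$.

We show by induction on $t\le Sh$ that
$$
\|\delta\|_2\le d^\iota,\qquad\|\delta\|_8\le d^{-1/3},\qquad|y-y^*|_\infty\le d^{-1/3}. \tag{C.3}
$$
This holds at $t=1$. Assume that it holds through time $t$.

At all these times, $|w_i|\le C$, so $\mu_i$ and $p_t$ are bounded above and below. Since $|E_i|_\infty\le\sqrt d\,\delta_i\le d^{1/6}$,
$$
\|W\|\le C+\|\delta\|_2,\qquad|w_i|_\infty\le2d^{1/6},\qquad|w_i\odot w_i|\le C.
$$
By (3) and (C.1),
$$
\|c\|_2\lesssim1,\qquad|c_i|\le Cd^{-1/3},\qquad|c_iw_i|_\infty=o(1).
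$$

We next bound the interaction term. Put $Y_i^2=\sum_{u\ne i}a_u^2Q_{iu}^4$. Lemma 3.1, (C.1) and Cauchy–Schwarz give
$$
j_i:=\sqrt h\,|J_i|\le C\|W\|\,Y_i .
$$
Decompose
$$
Q_{iu}=\langle w_i^*,w_u^*\rangle+\langle E_i,w_u\rangle+\langle w_i^*,E_u\rangle .
$$
The first term contributes to $Y$ a vector with $\ell^2$ norm at most $C\sqrt{\log d}$ and with entries $\lesssim d^{-1/2}$.

For the second term, $\sum_u\langle E_i,w_u\rangle^4\le\|W\|^4\delta_i^4$. The third is bounded in the same way, summing over $i$. Their contribution to $Y$ has $\ell^2$ norm
$$
\lesssim\|\delta\|_4^2\le\|\delta\|_2^{2/3}\|\delta\|_8^{4/3}\lesssim d^{-4/9}.
$$
Therefore
$$
\|j\|_2\le C\sqrt{\log d}\,(1+\|\delta\|_2),\qquad\|j\|_8\lesssim d^{-3/8},\qquad j_i+|J_i|_\infty\lesssim d^{-4/9}. \tag{C.4}
$$

### C.4 The fast variables

Dividing the gradient history of row $u$ by $\mu_u(t)$ does not change its update. Hence $U_u(t)=F_t(y+e_u)$, where
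$$
e_u(t')=\left(\frac{\mu_u(t')}{\mu_u(t)}-1\right)y_{t'}+\frac{c_u(t')w_u(t')+J_u(t')}{\mu_u(t)}. \tag{C.5}
$$
Updates are bounded, so $|\mu_u(t-l)-\mu_u(t)|\le C\eta l$. Thus (C.2) applies in every coordinate, with coefficients that do not depend on $u$. In particular,
$$
|U_u(t)-F_t(y)|\le C\sum_lq^l\left(\eta l+|c_u(t-l)|+|J_u(t-l)|\right). \tag{C.6}
$$
The $\ell^2$ norm of (C.6) over $u$ is $\lesssim1$. Now use
$$
R_u(t+1)-R_u(t)=-2\eta\langle w_u,U_u\rangle+O(\eta^2)
$$
and (C.1). At time $t$ and at all earlier times, we obtain
$$
\left\|(\mu_u(t+1)-\mu_u(t))_u\right\|_2\lesssim d^{-1/2},\qquad|p_{t+1}-p_t|\lesssim d^{-1}. \tag{C.7}
$$

By (2), $y_{t+1}=y_t-\sqrt\Delta\,p_tF_t(y)+\zeta_t$, where
$$
\zeta_t=-\frac{\sqrt\Delta}h\sum_ua_u\mu_u(t)\left(U_u(t)-F_t(y)\right)+\frac1{\sqrt h}\sum_ua_u\left(\mu_u(t+1)-\mu_u(t)\right)w_u(t+1).
$$
We claim that $|\zeta_t|\lesssim d^{-1}$. For the second sum this follows from (C.1) and (C.7). In the first sum, expand by (C.2). The coefficients $D_l$ can be taken outside the sum over $u$. At lag $l$, the three terms of (C.5) then contribute as follows, apart from the factor $q^l$:

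- the first is $\lesssim l/d$, by (C.7);
- the second is $\lesssim h^{-1}\|W\|\,\|c\|_2\lesssim1/d$, by (C.1);
- the third is $\lesssim h^{-1}\|j\|_2\lesssim1/d$, by (C.4).

For the quadratic remainder, $|e_u\odot e_u|\le C(\eta^2l^2+c_u^2+|J_u|)$. Its weighted average over $u$ is $\lesssim(1+l^2)/d$. This proves the claim.

In particular, $|\zeta_t|_\infty\lesssim d^{-1/2}$. Apply Lemma B.1 in each coordinate, and then Minkowski's inequality. This gives
$$
|y_{t+1}-y^*_{t+1}|_\infty\lesssim d^{-1/2},\qquad|y_{t+1}-y^*_{t+1}|\lesssim d^{-1}+q^t. \tag{C.8}
$$
The third part of (C.3) therefore holds at time $t+1$.

### C.5 The slow variables

Let $n=\lceil\log^2d\rceil$. Up to time $3n$, boundedness of the updates gives $\delta_i\le2\epsilon_d$, which implies the first two parts of (C.3). Suppose now that $t\ge3n$. Quantities without a time argument are evaluated at $t$. Put
$$
b=\chi\sqrt\Delta\,p_t/2,\qquad\varrho_i=\delta_i+\epsilon_d,\qquad\tilde y_{t'}=y_{t'}-\varsigma_{t'}b\mathbf 1 .
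$$
For $t-2n\le t'\le t$, (C.7) and (C.8) give $|\tilde y_{t'}|\lesssim d^{-1}$. On the same interval, $\langle w_i(t'),\mathbf 1\rangle$ and $c_i(t')$ are $O(\varrho_i)$. By (C.2) and (C.6),
$$
|U_i(t-l)-\varsigma_{t-l}\chi\mathbf 1|\le C\varrho_i\qquad(0\le l\le n).
$$
Summing these updates gives
$$
w_i(t-l)=w_i+(\varsigma_{t-l}-\varsigma_t)\frac{\eta\chi}2\mathbf 1+O(\eta\varrho_il),\qquad R_i(t-l)=R_i+O(\eta\varrho_il).
$$
Here and below, vector errors are measured in $|\cdot|$.

Put $\bar m_i=\langle w_i,\mathbf 1\rangle-\varsigma_t\eta\chi/2=O(\varrho_i)$. Then
$$
\langle y_{t-l},w_i(t-l)\rangle=\varsigma_{t-l}b\,\bar m_i+\frac{b\eta\chi}2+\langle\tilde y_{t-l},w_i(t-l)\rangle+O(\eta\varrho_il).
$$
The non-alternating term $b\eta\chi/2$ is the force produced by the oscillation. Substitution in (3) yields
$$
H_i(t-l)=\varsigma_{t-l}A_i+B_i+\mu_i\tilde y_{t-l}+r_{i,l},
$$
where
$$
A_i=b\left(\mu_i\mathbf 1+2\mu_i'\bar m_iw_i\right),\qquad B_i=\left(\mu_i'b\eta\chi+h^{-1/2}a_iN_i'\right)w_i,
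$$
$$
|r_{i,l}|\le C\left(\eta\varrho_i(1+l)+|\langle\tilde y_{t-l},w_i(t-l)\rangle|+|J_i(t-l)|\right).
$$
Every entry of $A_i$ is $b\mu_i+o(1)$, and every entry of $B_i$ and $\tilde y_{t-l}$ is $o(1)$. The entrywise bounds in C.3 then show that every entry of $r_{i,l}$ is $o(1)$.

We can therefore apply (C.2) at the alternating signal $\varsigma_{t-l}A_{ij}$. Lags larger than $n$ and bias corrections contribute $O(q^n)$. The value of $F_t$ at this signal is $\varsigma_t\chi$. Its derivative at lag $l$ is $\nu_l/A_{ij}$, where
$$
\nu_l=(1-\beta_1)\beta_1^l-\chi(1-\beta_2)(-\beta_2)^l,\qquad\sum_{l\ge0}\nu_l=1-\chi\chi_2 .
$$
The quadratic terms $|B_i\odot B_i|$ and $|\tilde y\odot\tilde y|$ are $O(\eta\epsilon_d)$. Replacing $1/A_{ij}$ by $1/(b\mu_i)$ costs at most
$$
C\varrho_i\Big(|w_i\odot B_i|+|w_i|_\infty\max_l|\tilde y_{t-l}|\Big)\le C\eta(1+a_i)\varrho_i .
$$
After this replacement, the terms $\varsigma_t\chi\mathbf 1$ and $b^{-1}\sum_l\nu_l\tilde y_{t-l}$ do not depend on $i$. Moreover,
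$$
-\eta(1-\chi\chi_2)\frac{B_i}{b\mu_i}=\frac1h\,g(a_i,R_i,p_t)\,w_i .
$$
Thus, for a vector $z_t$ common to all rows,
$$
w_i(t+1)=w_i+\frac1h\,g(a_i,R_i,p_t)\,w_i+z_t+\frac1h\,O\left((1+a_i)\varrho_i+\Xi_i\right), \tag{C.9}
$$
where
$$
\Xi_i=\sum_{l\le n}q^l\left(\sqrt h\,|\langle\tilde y_{t-l},w_i(t-l)\rangle|+j_i(t-l)\right).
$$
By (C.1) and (C.4),
$$
\|\Xi\|_2\le C\sqrt{\log d}\,\Big(1+\max_{t'\le t}\|\delta(t')\|_2\Big),\qquad\|\Xi\|_8\lesssim d^{-3/8}. \tag{C.10}
$$

### C.6 Removing the common drift

Let $Z_t=\sum_{3n\le t'<t}z_{t'}$ and $\tilde\delta_i(t)=|E_i(t)-Z_t|$. By (2) and the boundedness of $y$,
$$
\Big|h^{-1}\sum_ua_u\mu_uw_u\Big|\le Ch^{-1/2}.
$$
By (C.1), the same bound holds with $w_u^*$ in place of $w_u$. Subtracting gives $|Z|\le Ch^{-1/2}(1+\|\tilde\delta\|_2)$. Hence, through time $t+1$,
$$
\delta_i\le\tilde\delta_i+Ch^{-1/2}(1+\|\tilde\delta\|_2). \tag{C.11}
$$

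The reference rows satisfy
$$
w_i^*(t+1)=w_i^*+\frac1h\,g\left(a_i,R(a_i,t/h),p(t/h)\right)w_i^*+O\left((1+a_i)^2h^{-2}\right).
$$
Also $|R_i-R(a_i,t/h)|\le C\varrho_i$ and $|p_t-p(t/h)|\le C(\epsilon_d+h^{-1/2}\|\delta\|_2)$. Subtracting from (C.9) and using (C.11), we get
$$
\tilde\delta_i(t+1)\le\tilde\delta_i+\frac{C\sqrt{\log d}}h\left(\tilde\delta_i+h^{-1/2}\|\tilde\delta\|_2+\epsilon_d\right)+\frac Ch\,\Xi_i .
$$
Take $\ell^2$ norms and use (C.10) and (C.11). Gronwall's inequality over at most $Sh$ steps gives
$$
\|\tilde\delta(t+1)\|_2+\|\delta(t+1)\|_2\le e^{C\sqrt{\log d}}.
$$
Taking $\ell^8$ norms in the same recursion then gives $\|\delta(t+1)\|_8\lesssim d^{-3/8}$. For small $\iota$, both bounds improve (C.3). This closes the induction and proves (7).

### C.7 Spectral consequences

By (7), uniformly in $t\le Sh$,
$$
d^{-1/2}W_t=d^{-1/2}D_{t/h}^{1/2}\Gamma+(\text{rank at most }d^{o(1)})+(\text{operator norm }o(1)). \tag{C.12}
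$$
We use Silverstein's theorem [S]. If $D\succeq0$ is independent of $\Gamma$ and its empirical spectral law converges to $\nu$, then the law of $d^{-1}D^{1/2}\Gamma\Gamma^\top D^{1/2}$ converges to $\mathrm{MP}_\phi\boxtimes\nu$. This completes Theorem 4.1.

For sign readouts, $D_s$ is a multiple of the identity. All eigenvalues of $d^{-1}\Gamma\Gamma^\top$ of rank $o(d)$ converge to $(1+\sqrt\phi)^2$. Thus (C.12) and Weyl's inequalities prove Corollary 7.1. ∎

## Appendix D. Proof of regularity of the activations

**The hyperbolic tangent.** Since $\sigma^2=1-\sigma'$, we have $-R\mu'=\mathbb E[z^2f\sigma']$, where $f(z)=\sigma(z)/z$. By (A.2),
$$
\Lambda(R)=\frac{\mathbb E[z^2\sigma'(f-\mu)]}{\mathbb E[z^2f\sigma']}. \tag{D.1}
$$
Taylor expansion gives $\Lambda(R)\sim2R^2$ as $R\downarrow0$. The Lebesgue integrals of $\sigma'$, $z^2\sigma'$ and $z\sigma\sigma'$ are $2$, $\pi^2/6$ and $1$. Hence, by (D.1) and (A.1),
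$$
1-\Lambda(R)\sim\frac{\pi^2}6\sqrt{\frac2{\pi R}},\qquad\ell(R)\to1\qquad(R\to\infty). \tag{D.2}
$$

It remains to prove monotonicity. The two functions
$$
-\frac{zf'(z)}{f(z)}=1-\frac{2z}{\sinh2z},\qquad-\frac{z\sigma''(z)}{\sigma'(z)}=2z\tanh z \tag{D.3}
$$
are positive, strictly increasing and concave in $z^2>0$. This follows from the expansions
$$
\frac{2z}{\sinh2z}=\prod_{j\ge1}\Big(1+\frac{4z^2}{\pi^2j^2}\Big)^{-1},\qquad
z\tanh z=\sum_{j\ge1}\frac{2z^2}{z^2+\pi^2(j-\frac12)^2}.
$$
Define $G(z^2)=f(z)\sigma'(z)$. Then $G$ is decreasing, and $e(v)=-vG'(v)/G(v)$ is increasing and concave.

Symmetrize (D.1) using an independent copy $\tilde z$ of $z$. Put $z^2=Tu$ and $\tilde z^2=T(1-u)$, with $0<u<1/2$. Then $\Lambda(R)$ is the mean of
$$
\vartheta(T,u)=\frac{(1-A)(1-B)}{1+AB},\qquad A=\frac{f(\tilde z)}{f(z)},\quad B=\frac{\sigma'(\tilde z)}{\sigma'(z)},
$$
under the density proportional to
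$$
T^2e^{-T/2R}\sqrt{u(1-u)}\;M(T,u),\qquad M=G(Tu)+G(T(1-u)).
$$
By (D.3), $A$ and $B$ lie in $(0,1)$, decrease in $T$ and increase in $u$. So $\vartheta$ is strictly increasing in $T$ and decreasing in $u$.

Let $v=G(T(1-u))/M$. Then $v\le1/2$, $v$ increases in $u$, and
$$
-T\,\partial_T\log M=(1-v)\,e(Tu)+v\,e(T(1-u)).
$$
The derivative of this expression in $u$ is
$$
T\left[(1-v)\,e'(Tu)-v\,e'(T(1-u))\right]+\partial_uv\left[e(T(1-u))-e(Tu)\right]\ge0 .
$$
The conditional law of $u$ therefore decreases with $T$ in likelihood-ratio order. It follows that $\mathbb E[\vartheta\mid T]$, which does not depend on $R$, is strictly increasing in $T$. The law of $T$ increases strictly with $R$ in the same order. Hence $\Lambda$ is strictly increasing.

**The smoothed powers.** Put $b=2\kappa-1\in[1/3,1)$. The derivative $\sigma_\kappa'$ is the Gaussian convolution of $b|z|^{b-1}$. It is positive, even and strictly decreasing on $(0,\infty)$. It and all its derivatives are bounded, since $|z|^{b-1}\in L^1+L^\infty$.

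Let $c_j$ be the normalized Hermite coefficients of $\operatorname{sign}(z)|z|^b$, and put $u=R/(1+R)$. Homogeneity and Mehler's formula give
$$
\mu=c_1(1+R)^{(b-1)/2},\qquad N=(1+R)^b\sum_{j\ge3}c_j^2u^j .
$$
Thus $\ell\to1-b$, and $\Lambda$ is a positive multiple of
$$
\sum_{j\ge3}c_j^2\,u^{j-1}(j+bR)(1+R)^{(b-1)/2}.
$$
This vanishes at $R=0$. Since $ju^{j-1}(1-u)\le1$, dominated convergence gives $\Lambda\sim c_\sigma R^{(1+b)/2}$.

The logarithmic derivative of the $j$th term, multiplied by $1+R$, is
$$
\frac{j-1}R+\frac{b(1+R)}{j+bR}-\frac{1-b}2 .
$$
The first term exceeds $1/3$ if $bR\le j/2$, and the second exceeds $1/3$ otherwise. Since $(1-b)/2\le1/3$, every term is increasing. ∎

## Appendix E. Proof of convergence to equilibrium

Consider the energy
$$
\mathcal E(R)=\mathbb E[a^2N(R(a))]+\frac{\chi^2\Delta}4\left(\mathbb E[a\mu(R(a))]\right)^2 .
$$
Since $dN/d\mu=-\Lambda$ increases with $\mu$, the energy is convex in the variable $\mu(R(\cdot))$. Its gradient in that variable is $a(\alpha-a\Lambda)$. Along (6),
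$$
\frac{d\mathcal E}{ds}=\frac\omega\alpha\,\mathbb E\left[a(\alpha-a\Lambda)^2\mu'\ell\right]\le0 .
$$
Let $\mathcal E_\infty$ be the limit of the energy.

We use the usual mirror-descent potential. For a profile $R^\circ$ with values in a compact subset of $(0,\infty)$, put
$$
\mathcal D(s)=\mathbb E\left[a\int_{R^\circ(a)}^{R(a,s)}\frac{\mu(R^\circ(a))-\mu(r)}{\ell(r)}\,dr\right]\ge0 .
$$
By convexity,
$$
\mathcal D'(s)=\frac\omega\alpha\,\mathbb E\left[a(\alpha-a\Lambda)\left(\mu(R^\circ)-\mu(R)\right)\right]\le\frac\omega\alpha\left(\mathcal E(R^\circ)-\mathcal E(R(\cdot,s))\right).
$$
Since $\alpha$ is bounded above and $\mathcal D\ge0$, we must have $\mathcal E_\infty\le\mathcal E(R^\circ)$. By truncation, this holds for every bounded positive profile.

Apply it to the midpoint, in the variable $\mu$, of the profiles at times $s$ and $s'$. We obtain
$$
\frac{\chi^2\Delta}{16}\left(p(s)-p(s')\right)^2\le\frac{\mathcal E(R(\cdot,s))+\mathcal E(R(\cdot,s'))}2-\mathcal E_\infty .
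$$
Hence $\alpha(s)$ converges to some $\alpha_\infty\ge0$.

If $\alpha_\infty=0$, then (6) forces $R(a,s)\to0$ for every $a>0$. This gives $p(s)\to\mu(0)\mathbb Ea>0$, a contradiction. So $\alpha_\infty>0$.

For large $s$, the drift in (6) is now uniformly positive on compact subsets of $(0,R_\infty(a))$. It is uniformly negative on compact subsets of $(R_\infty(a),\infty)$. It also has these signs everywhere outside any fixed neighborhood of $R_\infty(a)$. This proves Theorem 5.2. ∎

## Appendix F. Proof of the power laws and the main theorem

### F.1 From row norms to eigenvalues

Let $a[x]$ be the $x$-quantile of the half-normal law. Fix $0<x<x'<\min(1,1/\phi)$. We claim that, uniformly in $t\le Sh$ and up to errors tending to zero in probability,
$$
(1-\sqrt{\phi x})^2R(a[x],t/h)\le\lambda_{\lceil xh\rceil}(t)\le(1+\sqrt{\phi x'})^2R(a[x],t/h)+(1+\sqrt\phi)^2R(a[x'],t/h). \tag{F.1}
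$$
By (C.12) and continuity of $R$, it suffices to treat $D_{t/h}^{1/2}\Gamma$. Order the rows by increasing $|a_i|$. This order is independent of $\Gamma$, and it sorts $D_s$ decreasingly for every $s$.

For $m\le d$, the singular values of a standard Gaussian $m\times d$ matrix lie in $\sqrt d\pm(\sqrt m+v)$ with probability at least $1-2e^{-v^2/2}$. The upper bound holds for all $m$ [DS].

For the lower bound in (F.1), keep only the first $\lceil xh\rceil$ rows. For the upper bound, delete the first $\lceil xh\rceil-1$ rows. Split the remaining rows at index $x'h$, and add the squared operator norms of the two blocks.

### F.2 Proof of Theorem 5.3

Let $s\to\infty$ in (F.1), and use $a[x]\sim\sqrt{\pi/2}\,x$ as $x\downarrow0$.

In part 1, $R_\infty(a[x])\sim(K/x)^{1/\kappa}$. Choosing $x'=\sqrt x$ makes the two bounds in (F.1) asymptotically equal.

In part 2, $R_\infty(a[x])=\infty$ for $x<n_\infty$. Also $a[n_\infty+x]-\alpha_\infty\asymp x$, so (D.2) gives $R_\infty(a[n_\infty+x])\asymp x^{-2}$. Apply (F.1) with a fixed $x'\in(n_\infty,\min(1,1/\phi))$.

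In part 3, $\alpha_\infty=O(\Delta)$ and $\Lambda(R)\sim2R^2$ near zero. Hence $R_\infty(a)/\sqrt{\alpha_\infty}\to(2a)^{-1/2}$ as $\Delta\downarrow0$. Again take $x'=\sqrt x$. ∎

### F.3 Proof of Theorem 6.1

Put $x=(1-\varepsilon)n(\lambda)$. Then $\tau_\varepsilon(\lambda)$ is the first time at which $\lambda_{\lceil xh\rceil}(t)>\lambda$. Since $n(\lambda)=\mathbb P(a<\alpha_\infty/\Lambda(\lambda))$,
$$
\frac{a[x]\,\Lambda(\lambda)}{\alpha_\infty}\longrightarrow u\qquad(\lambda\to\infty),
$$
where $u=1-\varepsilon$ in part 1 and $u=u_\varepsilon$ in part 2.

Fix $v>0$ with $uv^\kappa<1$. Let $s_v$ be the first time at which $R(a[x],\cdot)$ reaches $v\lambda$.

For large $s_0$ and $\lambda$, the factor $1-a[x]\Lambda(R)/\alpha(s)$ is bounded below by a positive constant whenever $s\ge s_0$ and $R\le v\lambda$. Also, $R(a[x],s_0)$ stays in a compact subset of $(0,\infty)$ as $\lambda\to\infty$. After time $s_0$, the solution therefore increases to $v\lambda$ at a speed bounded below.

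Separate variables in (6), bounding $\alpha(s)$ by its supremum and infimum over $s\ge s_0$. Substitute $R=\lambda\rho$, let $\lambda\to\infty$ by dominated convergence, and then let $s_0\to\infty$. This gives
$$
\frac{s_v}\lambda\longrightarrow\frac1{\omega\ell_\infty}\int_0^v\frac{d\rho}{1-u\rho^\kappa}. \tag{F.2}
$$

In part 1, take $x'=\sqrt x$ in (F.1). Then
$$
\sup_sR(a[x'],s)\le\max\left\{1,\ \Lambda^{-1}\!\left(\sup_s\alpha(s)/a[x']\right)\right\}=o(\lambda).
$$
Fix $v_-<1<v_+$ with $uv_+^\kappa<1$. For large $\lambda$, (F.1) gives $s_{v_-}\le\tau_\varepsilon(\lambda)/h\le s_{v_+}$ with probability tending to one. Let $v_\pm\to1$ in (F.2).

In part 2, take a fixed $x'>n_\infty$. By Theorem 5.2, $R(a[x'],s)$ is bounded in $s$. The same argument applies with any
$$
v_-<(1+\sqrt{\phi x'})^{-2},\qquad v_+>(1-\sqrt{\phi n_\infty})^{-2}.
$$
The limit in (F.2) is now $v/(\omega(1-u_\varepsilon))$. Let $x'\downarrow n_\infty$.

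For part 3, the bounds in C.2 and C.3 show that $H_{ij}(1)=-\mu(1)\psi_1\theta_j+o(1)$, uniformly in $i$ and $j$. Hence
$$
U_1=-\operatorname{sign}(\psi_1)\operatorname{sign}(\mathbf a)\operatorname{sign}(\theta)^\top,\qquad\|\eta U_1\|=\sqrt\Delta .
$$
The triangle inequality gives $|\sqrt{\lambda_1(2)}-\sqrt\Delta|\le1+\sqrt\phi+o(1)$, which implies the claim. ∎

## Appendix G. Claim ledger

- **Proved:** the scalar two-cycle attracts all but countably many initial conditions when $\beta_1=0$ and $0.99\le\beta_2<1$. The period-two property persists for small momentum.
- **Proved for period-two parameters:** the state evolution (6) describes the weight matrix over every horizon proportional to $d$.
- **Proved for these parameters, Gaussian readouts and the stated activations:** stationary power laws and the two-sided hitting law.
- **Proved for these parameters and sign readouts:** the limiting spectrum remains a dilated Marchenko–Pastur law on the same horizons.
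- **Not claimed:** any result for $\beta_1=0.9$, finite samples, uncentered initialization, or $\Delta$ growing with $d$.
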